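# The Difficulty of Computing Derivatives at Points of Indeterminacy

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The cost of a first-order method for an extremal problem is usually estimated on the assumption that the gradient of a function is about as cheap as its value:

$$T(\varphi')=O(T(\varphi)),\tag{1}$$

where $T$ counts operations. Kim, Nesterov, Skokov and Cherkasskii [1] proved (1) at points where every operation of the program is smooth (for rational functions see also [2]). They noted that the derivative can also exist where their recursion meets an indeterminacy $0/0$ or $0\cdot\infty$, and they left such points to "purely programming methods". The origin is such a point for $\sqrt{x^4+y^4}$. (In [1] the example is printed with a fourth root, which is not differentiable there.) What do these methods cost? In particular, does (1) hold at every point when the function is differentiable everywhere?

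This article shows that it does not. We consider programs made of arithmetic operations and square roots, in exact real arithmetic. Let $T$ be the number of all operations and $T_*$ the number of non-linear ones. To a point of differentiability we attach an integer $\nu$, the order of the indeterminacy. A randomized algorithm that is given this order and an accompanying ramification index finds the gradient in $O((\nu+1)T_*)$ non-linear operations.

The main result is that the extra factor cannot be removed. We construct three families of everywhere differentiable functions for which one partial derivative is already expensive. Its difficulty, $D$ in all operations and $D_*$ in non-linear ones, satisfies respectively

$$
\begin{aligned}
&D_*\geq c\,\nu T_*\quad\text{and}\quad D_*\geq c\,T_*^{4/3};\\
&D\geq c\,T^{\omega/2},\quad\text{provided that }\omega>2;\\
&D\geq c\,T\log T.
\end{aligned}\tag{2}
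$$

Here $\omega$ is the exponent of matrix multiplication, and $c$ denotes positive constants throughout. The differentiating algorithm may be designed for the particular function, may branch, and may use random numbers. It need only succeed with positive probability. In the first two lines it may use any analytic operations of at most two arguments; in the third it is confined to arithmetic and square roots.

The value $\omega=9/4$ has recently been announced in [3] (we take the statement from [4]). If that result is accepted, the second line reads $D\geq cT^{9/8}$. Nothing else below depends on it.

Section 2 gives the algorithm and the construction, and proves a general reduction from coefficient extraction to differentiation. Section 3 derives (2). It also gives conditional evidence that a factor of about $\nu$ is needed when all operations are counted. We do not treat approximate derivatives. Our examples have discontinuous gradients, and the question for continuously differentiable functions remains open.

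Forward propagation of fractional power series through singular points is described in [5] and [6, Chapter 14]. Kakade and Lee [7] use a random direction to obtain a subgradient with constant overhead, for Lipschitz operations satisfying a constraint qualification. This excludes the square root at zero. Our algorithm combines these two ideas, and the novelty claimed is in the lower bounds. Earlier lower bounds concern many directional derivatives, or two subgradients, of a nonsmooth function [8]. The closest results are those on verifying elementary symmetric functions [9] and matrix products [4]. Those bounds are for deterministic algorithms, and random numbers remove them. Random numbers do not remove (2).

## 2. Resolving an indeterminacy

We first fix the model. A program in variables $x_1,\dots,x_n$, all assumed to be used, is a sequence

$$y_i=x_i\quad(i\leq n),\qquad y_k=f_k(y_{i_k},y_{j_k})\quad(i_k,j_k<k,\ \ n<k\leq n+T),$$

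with result $\varphi=y_{n+T}$. Each $f_k$ is either a real analytic function on an open set or the square root of a non-negative argument. An operation $\alpha y+\beta y'+\gamma$ with real constants is *linear*. A program is *radical* if it uses only linear operations, multiplications, divisions and square roots. It is *regular* at a point if it is computable there and no radicand is zero.

The letter $L$ stands for either of the counts $T$ and $T_*$. For a polynomial map $F$, we write $L(F)$ for the least cost of computing it by linear operations and multiplications.

Let $\omega_q$ be the set of operations having $y_q$ as an argument, and let $g_{kq}$ be the partial derivative of the $k$-th operation with respect to $y_q$. At a regular point the recursion of [1],

$$p_{n+T}=1,\qquad p_q=\sum_{k\in\omega_q}p_kg_{kq},\tag{3}$$

gives $\varphi'=(p_1,\dots,p_n)$. It increases either count by at most a constant factor.

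We shall also use fast arithmetic of power series. A product modulo $\theta^P$ takes $O(P\log 2P)$ operations, of which $O(P)$ are non-linear. By Newton iteration the same holds for the inverse of a series with non-zero constant term, and for the square root of one with positive constant term (see [10, Chapter 2]).

Let a radical program be computable near $\bar x$. We say that it has at $\bar x$ an *indeterminacy of order at most $\nu$, with index $e$*, if the following hold for almost every $u\in\mathbb R^n$:

- every $y_k(\bar x+\theta^eu)$ is a convergent power series in $\theta$ for small $\theta\geq0$;
- among the results of square roots, those not identically zero in $\theta$ have orders of vanishing with sum at most $\nu$.

Here $e\geq1$ and $\nu\geq 0$ are integers. At a regular point one can take $e=1$ and $\nu=0$.

**Theorem 1.** *Suppose that $\varphi$ is differentiable at $\bar x$ and that such $e$ and $\nu$ are given. Then $\varphi'(\bar x)$ can be found with probability one in $O((\nu+1)\log(\nu+2)\,T)$ operations and tests, with $O((\nu+1)T_*)$ non-linear operations.*

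*Proof.* We claim that almost every $u$ has a ball $\mathcal U$ around it and a multiple $E$ of $e$ with two properties. First, for small $\sigma\geq0$ each $y_k(\bar x+\sigma^Ev)$ agrees with a function analytic in $(v,\sigma)\in\mathcal U\times(-\sigma_0,\sigma_0)$. Second, each radicand is either identically zero there or equal to $\sigma^{2m}w(v,\sigma)$ with $w>0$.

We argue by induction on the operations. Arithmetic preserves analyticity, since the divisors do not vanish at $\bar x$. Write a non-zero radicand as $\sigma^mw(v,\sigma)$ with $w(\cdot,0)\not\equiv0$. The zeros of $w(\cdot,0)$ form a null set. Near any other direction $w$ is positive, and replacing $\sigma$ by $\sigma^2$ makes the root analytic. Countably many balls suffice at each step, which proves the claim.

Choose $u$ from a Gaussian distribution, and replace the identically vanishing roots by the constant zero. On the open set $\{\bar x+\sigma^Ev: v\in\mathcal U,\ 0<\sigma<\sigma_0\}$ the resulting program is regular and computes $\varphi$. Differentiability at $\bar x$ gives

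$$\varphi(\bar x+\sigma^Ev)=\varphi(\bar x)+\sigma^E\langle\varphi'(\bar x),v\rangle+\sigma^{E+1}\rho(v,\sigma)$$

with $\rho$ analytic. Differentiating in $v$ we obtain $\varphi'(\bar x+\sigma^Eu)=\varphi'(\bar x)+O(\sigma)$. The required derivatives are therefore the constant terms of the series $p_i(\theta)$ produced by (3) at $\bar x+\theta^eu$.

It remains to bound the number of terms. Let $m_k$ be the order of $y_k$ if $y_k$ is a root that is not identically zero, and let $m_k=0$ otherwise. If its radicand is known modulo $\theta^P$ with $P>2m_k$, such a root is known modulo $\theta^{P-m_k}$. Arithmetic loses no precision. Starting modulo $\theta^{3\nu+1}$, we thus know every $y_k$ modulo $\theta^{2\nu+1}$. This also identifies the zero radicands as they occur, because the others have order at most $2\nu$.

Put $\nu_q=\sum_{k>q}m_k$ and $\tilde p_q=\theta^{\nu_q}p_q$. Then (3) becomes

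$$\tilde p_q=\sum_{k\in\omega_q}\theta^{\nu_q-\nu_k-m_k}\,\tilde p_k\,(\theta^{m_k}g_{kq}).$$

The exponents are non-negative, and each $\theta^{m_k}g_{kq}$ is a power series known modulo $\theta^{\nu+1}$. We run this recursion modulo $\theta^{\nu+1}$ and read off the coefficient of $\theta^{\nu_i}$ in $\tilde p_i$. Each original operation calls for a bounded number of operations on series of length $O(\nu+1)$, and a linear operation calls only for linear ones. ∎

We turn to the examples. Let $K\geq2$ be a power of two, and let $H(z,\tau)=\sum_jh_j(z)\tau^j$ be a polynomial. Introduce further variables $b=(b_0,\dots,b_{K-2})$ and $t$, and put

$$
\begin{gathered}
\tau=|t|^{1/K},\qquad Q(z,b,\tau)=H(z,\tau)-\sum_{j=0}^{K-2}b_j\tau^j,\\
\varphi(z,b,t)=\tfrac12\Bigl(\sqrt{(\tau Q+t)^2+t^2}-\sqrt{(\tau Q-t)^2+t^2}\Bigr).
\end{gathered}\tag{4}
$$

We obtain $\tau$ from $t^2$ by repeated square roots. So (4) is a radical program without divisions, computable everywhere, of cost $L(H)+O(K)$. Define

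$$\psi(s)=\tfrac12\Bigl(\sqrt{(s+1)^2+1}-\sqrt{(s-1)^2+1}\Bigr),\qquad\psi(\pm\infty)=\pm1.$$

This is an increasing bijection of $\mathbb R$ onto $(-1,1)$, with inverse $\psi^{-1}(y)=y\sqrt{(2-y^2)/(1-y^2)}$.

**Theorem 2.** *The function (4) is Fréchet differentiable at every point. Its program is regular where $t\neq0$, and has an indeterminacy of order at most $4K$, with index $K$, where $t=0$. On the set*

$$X=\{(z,b,0):\ b_j=h_j(z),\ 0\leq j\leq K-2\}$$

*its gradient is $(0,0,\psi(h_{K-1}(z)))$.*

*Proof.* For $t\neq0$ all radicands are positive and $\varphi=t\,\psi(Q/\tau^{K-1})$. For $t=0$ we have $\varphi=0$. Fix a point $(\bar z,\bar b,0)$ and put

$$q=\lim_{\tau\to0+}Q(\bar z,\bar b,\tau)/\tau^{K-1}\in[-\infty,\infty].$$

On $X$ this limit is $h_{K-1}(\bar z)$.

Let $\eta$ be the distance from $(z,b,t)$ to the fixed point, and let $\varepsilon>0$. If $|t|\leq\varepsilon\eta$, then $|\varphi-t\psi(q)|\leq2\varepsilon\eta$. If $|t|>\varepsilon\eta$, then

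$$\frac{Q(z,b,\tau)-Q(\bar z,\bar b,\tau)}{\tau^{K-1}}=O\!\left(\frac{\eta\tau}{|t|}\right)=O(\tau/\varepsilon).$$

In this region, therefore, $Q/\tau^{K-1}\to q$ as $\eta\to0$. Since $\varepsilon$ is arbitrary, $\varphi=t\psi(q)+o(\eta)$.

Finally, take $e=K$ and a direction with non-zero $t$-component. The roots leading to $\tau$ have orders $K,K/2,\dots,1$. The last two radicands are sums of squares of polynomials in $\theta$, and their orders are even and at most $2K$. The orders of all the roots sum to less than $4K$. ∎

We now define the difficulty of differentiating (4). An *algorithm* is a program that may also branch on the signs of computed values, and may read random real numbers whose distribution does not depend on the input. It may be an arbitrary infinite tree, and its tests are free. We give $X$ the Lebesgue measure of the coordinates $z$.

Let $D_L$ be the least $m$ with the following property: on some subset of $X$ of positive measure, some algorithm returns $\partial\varphi/\partial t$ at cost at most $m$ with positive probability. We write $D$ when $L=T$ and $D_*$ when $L=T_*$. Every method of finding the exact gradient at all points has worst-case cost at least $D_L$.

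**Lemma.** *There is a program $C(z,b)$ of cost $D_L+O(1)$, regular at some $(z^0,b^0)$ with $(z^0,b^0,0)\in X$, such that for all $z$ near $z^0$*

$$C\bigl(z,h_0(z),\dots,h_{K-2}(z)\bigr)=h_{K-1}(z).\tag{5}$$

*If only radical algorithms are admitted in the definition of $D_L$, then $C$ can be taken radical.*

*Proof.* By Fubini's theorem we can fix the random numbers so that the algorithm succeeds on a set of positive measure. There are countably many finite paths, and on each path finitely many patterns of vanishing radicands. Hence one path and one pattern occur on a set $Z$ of successes of positive measure.

Keep the operations of this path, set $t=0$, and replace the vanishing roots by zero. Then apply $\psi^{-1}$ to the result. The program obtained is regular at the points corresponding to $Z$ and satisfies (5) on $Z$.

Choose $z^0\in Z$ such that every neighborhood of it meets $Z$ in positive measure. Both sides of (5) are analytic in a ball around $z^0$ and agree on a subset of positive measure. They therefore agree in the whole ball. ∎

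The program $C$ finds one coefficient and is given all the preceding ones. We shall turn it into a program that finds many coefficients and is given none. Consider polynomials

$$F_l(a,\tau)=\sum_{j=0}^{K-1}F_{lj}(a)\tau^j,\qquad l=1,\dots,M,$$

of degree at most $d\geq 1$ in $a\in\mathbb R^n$. Let $F=(F_{lj})$ be the vector of all $MK$ coefficients. Let $L_K(F)$ be the largest cost of a subvector of at most $K$ components. Take $z=(a,w)$ and

$$H(a,w,\tau)=\sum_{l=1}^M\Bigl(\sum_{i=0}^{K-1}w_{li}\tau^i\Bigr)F_l(a,\tau).\tag{6}$$

For $j<K$ we then have $h_j=\sum_l\sum_{i\leq j}w_{li}F_{l,j-i}$.

*Recovering $F$ from the numbers $b$.* Put $\lambda_j=\partial C/\partial b_j$ and differentiate (5) with respect to $w_{l,K-1-r}$. On $X$, near the base point, this gives

$$\frac{\partial C}{\partial w_{l,K-1-r}}=F_{lr}-\sum_{q=1}^r\lambda_{K-1-q}F_{l,r-q},\qquad0\leq r<K.$$

In other words, $V_l\equiv UF_l\pmod{\tau^K}$, where

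$$U=1-\sum_{q=1}^{K-1}\lambda_{K-1-q}\tau^q,\qquad V_l=\sum_{r=0}^{K-1}\frac{\partial C}{\partial w_{l,K-1-r}}\tau^r.$$

Fix $w=w^0$, and let $\Phi(a,b)$ be the vector of coefficients of all the quotients $V_l/U$ modulo $\tau^K$. One application of (3) to $C$ yields $U$ and all the $V_l$. Thus $\Phi$ has a program of cost $O(D_L+MK\log K+n)$, regular at $(a^0,b^0)$.

Define a linear map $B$ by

$$(BY)_j=\sum_l\sum_{i\leq j}w^0_{li}Y_{l,j-i},\qquad 0\le j\leq K-2.$$

Applying it costs $O(MK\log K)$. For $a$ near $a^0$ we have

$$\Phi(a,BF(a))=F(a).\tag{7}$$

*Dispensing with the numbers $b$.* Write $O_r$ for an analytic vector function of $a$ that vanishes to order at least $r$ at $a^0$. Let $J$ be the constant matrix $\partial\Phi/\partial b$ at $(a^0,b^0)$. If $\delta=O_r$ with $r\geq1$, then (7) implies

$$\Phi(a,BF+\delta)=F+J\delta+O_{r+1}.\tag{8}$$

The matrix $J$ has $K-1$ columns. Choose a set $I$ of fewer than $K$ rows forming a basis of its row space, and let a subscript $I$ denote restriction to these rows. Let $R$ be a right inverse of $J_I$. Then $JRJ_I=J$. (If $J=0$, the set $I$ is empty.)

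We compute $F_I(a)$ directly, at cost at most $L_K(F)$, and iterate:

$$Y_1=F(a^0),\qquad Y_{r+1}=\Phi\Bigl(a,\ BY_r-R\bigl[\Phi_I(a,BY_r)-F_I(a)\bigr]\Bigr).\tag{9}$$

We show by induction that $Y_r=F+O_r$. This is clear for $r=1$. Suppose it holds for $r$, and put $\delta=B(Y_r-F)=O_r$. By (8), the square bracket in (9) equals $J_I\delta+O_{r+1}$. The outer call of $\Phi$ therefore has second argument $BF+\delta'$, where

$$\delta'=\delta-RJ_I\delta+O_{r+1}.$$

Here $\delta'=O_r$ and $J\delta'=O_{r+1}$. A second use of (8) gives $Y_{r+1}=F+O_{r+1}$.

At $a=a^0$ every call of $\Phi$ takes place at $(a^0,b^0)$. So $Y_{d+1}$ has a program regular at $a^0$, of cost

$$L_K(F)+O\bigl(d\,(D_L+MK\log K+K^2+n)\bigr).$$

*Passing to a polynomial program.* The Taylor polynomial of $Y_{d+1}$ of degree $d$ at $a^0$ is exactly $F$. We extract it by Strassen's method [11]. Substitute $a^0+\sigma(a-a^0)$ for $a$, compute modulo $\sigma^{d+1}$, and add the coefficients of each result.

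The constant terms of all these series are fixed numbers. Each analytic operation can therefore be replaced by its Taylor polynomial of degree $d$ in two increments. This takes $O(d^2)$ operations on series, hence $O(d^4)$ linear operations and multiplications. Linear operations remain linear.

The three steps together give the following statement.

**Theorem 3.** *For either count $L$, the program given by (4) and (6) has cost at most $L(F_1,\dots,F_M)+O(MK)$, and*

$$L(F)\leq c\,d^5\bigl(D_L+L_K(F)+MK\log K+K^2+n\bigr)\tag{10}$$

*with an absolute constant $c$.*

Thus the value of $\varphi$ requires the polynomials $F_l$ at a single $\tau$. Up to the additional terms and the factor in (10), one derivative of $\varphi$ is as difficult as all their coefficients.

**Remark.** On $X$ the polynomials $Q(z,b,\tau)/\tau^{K-1}$, with $\tau$ a constant, tend to $h_{K-1}$ as $\tau\to0$. Each costs only $L(H)+O(K)$. The bounds below therefore also separate exact from limiting (border) complexity for polynomials considered on the variety $X$. They give no such separation for polynomials on the whole space.

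## 3. Using the construction to obtain lower bounds

We now make four choices of the polynomial $H$. By Theorem 2, each resulting function is differentiable everywhere and has indeterminacies of order at most $4K$.

We use two standard facts [10, Chapters 14 and 15]. A bilinear map of tensor rank $r$ requires at least $r/2$ non-linear multiplications. The multiplication of $K\times K$ matrices has rank at least $K^\omega$.

### *1. A general bilinear map*

Let $N=K^2$. The bilinear maps $\mathbb R^N\times\mathbb R^N\to\mathbb R^N$ form a space of dimension $N^3$. Those of rank at most $r$ are a polynomial image of $\mathbb R^{3Nr}$. Almost every such map $F$ therefore has rank at least $N^2/3$, and hence $T_*(F)\geq K^4/6$.

Fix one such map and arrange its components in $M=K$ groups of $K$. Then

$$F_l(x,y,\tau)=\sum_{i=1}^Nx_i\Bigl(\sum_{j=0}^{K-1}\sum_{k=1}^Nc_{ljik}\,\tau^jy_k\Bigr).$$

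In the manner of Paterson and Stockmeyer [12], we form the $KN$ products $\tau^jy_k$ once. The inner sums then need only linear operations, and $MN$ multiplications remain. So the program for $\varphi$ has $T_*=O(K^3)$.

Any $K$ components of $F$ take at most $KN=K^3$ multiplications. Inequality (10) with $d=2$ now gives $K^4\leq c\,(D_*+K^3)$. Theorem 1 supplies the matching upper bound.

**Theorem 4.** *For every sufficiently large power of two $K$, there is an everywhere differentiable function with a radical program that has $O(K^3)$ non-linear operations and indeterminacies of order at most $4K$, and for which $D_*=\Theta(K^4)$.*

This is the first line of (2), with $\nu=4K$. The bound on non-linear operations in Theorem 1 is thus attained up to a constant factor.

### *2. Matrix multiplication*

The preceding example contains many linear operations. To count these as well, take two variable $K\times K$ matrices $A_1$ and $A_2$. As in Freivalds' test [13], put

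$$(F_1,\dots,F_K)^{\mathsf T}=A_1\bigl(A_2(1,\tau,\dots,\tau^{K-1})^{\mathsf T}\bigr).$$

Only two matrix–vector products are needed, so the program for $\varphi$ has $T=O(K^2)$. The coefficient vector $F$ is the matrix $A_1A_2$, and any $K$ of its entries cost $O(K^2)$. With $M=K$, $n=2K^2$ and $d=2$, inequality (10) gives

$$K^\omega\leq c\,(D+K^2\log K).$$

**Theorem 5.** *These everywhere differentiable functions have radical programs of length $T=O(K^2)$. If $\omega>2$, then $D\geq cT^{\omega/2}$ for all sufficiently large powers of two $K$.*

The exponent is exact for this family. Computing $A_1A_2$ and then $h_0,\dots,h_{K-1}$ determines the limit $q$ in the proof of Theorem 2. This takes $O(K^{\omega+\varepsilon})$ operations for any $\varepsilon>0$.

### *3. Elementary symmetric functions*

For radical algorithms, (1) can be refuted in the total count without any information about $\omega$. Take $z=a\in\mathbb R^{4K}$ and

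$$H=\prod_{l=1}^{4K}(1+a_l\tau).$$

Then $T=O(K)$, and the $h_j$ are the elementary symmetric functions. We adapt the degree argument of [2] to a program that is given $h_0,\dots,h_{K-2}$.

Apply (3) to the radical program $C$ of the Lemma. We obtain a radical program of length $m=O(D+K)$ for all $g_l=\partial C/\partial a_l$ and $\lambda_j=\partial C/\partial b_j$. Differentiating (5) gives

$$g_l=\frac{\partial h_{K-1}}{\partial a_l}-\sum_{j\leq K-2}\lambda_j\frac{\partial h_j}{\partial a_l},\qquad\text{where}\quad\frac{\partial h_j}{\partial a_l}=\sum_{i=0}^{j-1}(-a_l)^ih_{j-1-i}.\tag{11}$$

Consider the following system over $\mathbb C$. Its unknowns are $a$, $b$ and the $m$ intermediate values. It consists of:

- one equation of degree at most two for each operation;
- the $K-1$ equations $b_j=h_j(a)$;
- the $2(K-1)$ linear equations fixing $b$ and $\lambda$ at their values at the base point.

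By regularity, near the base point the first two groups express all the unknowns as holomorphic functions of $a$, and (11) continues to hold. An irreducible component $Y$ of the solution set through that point therefore has dimension $q\geq4K-2(K-1)>2K$. By Bézout's inequality [10, Chapter 8], its degree is at most the product of the degrees of the equations, so

$$\deg Y\leq2^mK^K.$$

Since $b$ and $\lambda$ are constant on $Y$, formula (11) says that $g_l=\Lambda(a_l)$ for all $l$, where $\Lambda$ is one fixed polynomial of degree exactly $K-2$. These identities hold near the base point, and hence on all of $Y$.

The projection of $Y$ to the variables $a$ is injective near the base point. So some $q$ of these variables are algebraically independent on $Y$; number them $a_1,\dots,a_q$. The projection to these coordinates has finite non-empty fibers over a dense Zariski open subset of $\mathbb C^q$.

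For general $\gamma\in\mathbb C^q$, the equations $\Lambda(a_l)=\gamma_l$, $l\leq q$, have $(K-2)^q$ distinct solutions, all in that subset. The linear equations $g_l=\gamma_l$ thus cut $Y$ in a finite set of at least $(K-2)^q$ points. This number is at most $\deg Y$, and so

$$m\geq2K\log_2(K-2)-K\log_2K.$$

**Theorem 6.** *These everywhere differentiable functions have radical programs of length $T=O(K)$. For algorithms confined to arithmetic and square roots, with branching and random numbers allowed, $D\geq cT\log T$ for all sufficiently large powers of two $K$.*

### *4. Exponential sums*

In the total count a gap remains between these bounds and the factor $\nu\log\nu$ of Theorem 1. The next theorem shows what would follow if the factor could be lowered to $\nu^\gamma$ with $\gamma<1$.

**Theorem 7.** *Suppose that $D=O(K^\gamma T)$ for all programs (4), with a fixed $\gamma\in[0,1]$. Let $A(x,u)$, $u\in\mathbb R^m$, be a polynomial of degree at most $d\geq1$ in at most $s$ variables, with $T(A)\leq s$. Then, for every fixed $r$ dividing $m$,*

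$$T\Bigl(\sum_{u\in\{0,1\}^m}A(x,u)\Bigr)=O\bigl(s\,d^{6r+4}\,2^{(\gamma+4/r)m}\bigr).$$

*Proof.* Split $u$ into $r$ equal blocks and put $N=2^{m/r}$. Choose a power of two $K$ with $dN\leq K<2dN$, and let $M=K^2$. Let $S_i(x,v)$ be the sum of $A$ over the first $i$ blocks, where $v$ denotes the remaining ones.

We construct bounds $Z_i$ on the cost of computing $S_i(x,v^{(1)}),\dots,S_i(x,v^{(M)})$ together, for independent arguments $v^{(l)}$. We may start with $Z_0=K^4s$. This also dominates the last three terms of (10).

Following Williams [14], take a polynomial curve $\chi(\tau)$ of degree less than $N$ that runs through all Boolean values of one block at $\tau=0,\dots,N-1$. Put

$$F_l=S_i(x,\chi(\tau),v^{(l)}),$$

where $v^{(l)}$ now omits that block. These polynomials have degree less than $K$ in $\tau$ and at most $d$ in the other variables. The corresponding program (4) has length $O(Z_i)$.

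Any $K$ coefficients can be interpolated from at most $K^2=M$ values of $S_i$, so they also cost $O(Z_i)$. By (10) and the hypothesis, all the coefficients cost $O(d^5K^\gamma Z_i)$. Each $S_{i+1}(x,v^{(l)})=\sum_{\tau=0}^{N-1}F_l$ is a fixed linear combination of $K$ of them.

We can therefore take $Z_{i+1}=cd^5K^\gamma Z_i$. Then $Z_r=(cd^5)^rK^{\gamma r+4}s$, which gives the stated bound. ∎

For example, Ryser's formula

$$\operatorname{per}(x)=\sum_{u\in\{0,1\}^m}\prod_j(2u_j-1)\prod_i\sum_jx_{ij}u_j$$

would then yield programs of length $2^{(\gamma+o(1))m}$ for the $m\times m$ permanent. More generally, resolving indeterminacies with overhead $\nu^\gamma$, $\gamma<1$, would give an exponential saving over term-by-term summation whenever $s$ and $d$ are polynomial in $m$.
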